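# Utility-lifetime flow control under heterogeneous constant delays: global convergence with the best stepsize constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Sun, Thulasiraman and Shen gave a stepsize bound under which the limit points of their price algorithm for the utility-lifetime tradeoff are optimal. Their analysis assumes instantaneous feedback and strongly concave node objectives. We extend the theorem to arbitrary constant forward and backward delays that add up, for each flow, to its round-trip time. A source with round-trip time $D$ enters the bound through the constant $2\sin(\pi/(4D+2))$, known from the linearized theory of congestion control. Under the resulting condition, rates and prices converge to an optimal pair from every initial state, in every single-path network whose minimum rates are strictly feasible. For smooth objectives the convergence is geometric. A variant with one energy price per node needs strong concavity only of the rate utilities. The constant cannot be increased for any $D$.

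**Keywords:** Wireless sensor network; Flow control; Network lifetime; Feedback delay; Global stability

## 1. Introduction

In price-based flow control, resources adjust their prices to the observed load, and sources adjust their rates to the observed prices. In a wireless sensor network both bandwidth and battery energy must be priced. Chen et al. [1] do this with an algorithm called DAULT. Their main theorem states that its limit points are primal-dual optimal when the stepsize satisfies

$$\delta<\frac{2}{\bar\alpha\,\bar L\,\hat S}. \tag{1}$$

Here $1/\bar\alpha$ is a lower bound on the curvature of the node objectives, and $\bar L$ bounds the number of links plus relays on a route. Further, $\hat S=\max\{2,\bar S\}$, where $\bar S$ is the largest number of flows on a link. (The statement in [1] has $\bar S$, and its proof gives $\hat S$.)

This result assumes that prices and rates are seen at once. In a multihop network they arrive late, and the lag differs from flow to flow. For the *linearized* dynamics it is known how much gain such a loop tolerates. We show that the same amount is tolerated *globally*, in spite of nonlinear demand, rate limits and price projections. Put

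$$\sigma_D=2\sin\frac{\pi}{4D+2},\qquad D=0,1,2,\dots$$

For constant delays, strongly concave objectives and strictly feasible minimum rates, we prove the following.

1. If all round-trip times are at most $D$, DAULT converges for $\delta<\sigma_D/(\bar\alpha\bar L\hat S)$. The case $D=0$ is (1). More generally, each price may have its own stepsize, which depends only on the flows it serves and on their individual round-trip times.
2. The whole sequence converges, even when the optimal prices are not unique. For smooth objectives it converges geometrically.
3. The node objective of [1] is not strongly concave once a node relays two flows. Pricing energy directly removes this restriction and keeps the other conclusions.
4. The constant $\sigma_D$ is best possible. For every routing matrix, with link prices only, equal round-trip times and no forward delay, our spectral condition is necessary and sufficient for convergence on all admissible instances.

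The main new tool is a single multiplier that serves all prices and matches the critical phase of every round-trip time at once.

Section 2 reviews earlier results. Sections 3 and 4 give the model and the algorithms. Section 5 proves convergence, Section 6 proves sharpness, and Section 7 concludes.

## 2. Related work

The optimization view of flow control goes back to Kelly et al. [2] and to Low and Lapsley [3], whose argument underlies (1). Asynchronous versions converge for sufficiently small stepsizes [3,4], and one for sensor networks is given in [5]. For gradient steps with staleness at most $D$, a descent argument gives the constant $2/(2D+1)$ [6]. These works allow time-varying delays, which we do not. A separate line of work speeds up synchronous methods [7–9] and does not address delayed feedback.

Johari and Tan [10] found the constant $\sigma_D$ for the local stability of Kelly's algorithm with equal round-trip times, and conjectured it for unequal ones. Massoulié [11] and Vinnicombe [12] proved continuous-time versions, the latter with the sharp constant $\pi/2$. Tian and Yang [13] treated discrete time, and Paganini et al. [14] treated price algorithms. All of these results concern the linearization at an equilibrium.

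Global stability in networks with delay has been proved by small-gain and Lyapunov methods, under conditions more restrictive than the linear ones [15–17]. The closest work is that of Peet and Lall [18], following Wang and Paganini [19]. Using integral quadratic constraints, they reach the linear limit in a continuous-time model of one link with identical delays. To our knowledge, the sharp constant has not been obtained globally for general networks with unequal delays.

We use three known techniques: the multipliers of Zames and Falb [20] and Willems and Brockett [21], the homotopy argument of Megretski and Rantzer [22], and the error-bound approach to geometric convergence [23,24]. Our contribution is the family of multipliers in Lemma 2 and the convergence theorem that it yields.

## 3. Problem statement

We write $|\cdot|$ for the Euclidean norm of a vector. For sequences indexed by $\mathbb Z$, the $\ell^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The increment of a sequence is $\dot p(t)=p(t)-p(t-1)$.

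### 3.1. Utility-lifetime tradeoff model

We use the model of [1]. Sensor $s$ sends at rate $x_s\in[\underline m_s,\bar m_s]$, where $0\le\underline m_s<\bar m_s<\infty$, along a fixed path $L(s)$. Link $l$ has capacity $c_l$ and carries the flows in $S(l)$. The routing matrix is $A$.

The reciprocal lifetime of sensor $s$ is $z_s=(Ex)_s$. Here $E_{ss'}\ge0$ is the energy that $s$ spends per unit of flow $s'$, divided by its initial energy. It vanishes unless $s$ originates or relays that flow. The problem is

$$\max\ \sum_s\big(\gamma U_s(x_s)-g(z_s)\big)\quad\text{s.t.}\quad Ax\le c,\quad \underline m\le x\le\bar m, \tag{2}$$

where

$$g(z)=\frac{(1-\gamma)\omega}{\beta-1}\,([z]^+)^{\beta-1},\qquad 0<\gamma\le1,\quad \omega>0,\quad \beta\ge2 .$$

### 3.2. Two decompositions

We treat two formulations of (2) together. Both have the form

$$\max_\chi\ \sum_sW_s(\chi_s)-\sum_rg_r\big((K\chi)_r\big). \tag{3}$$

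The scalar variables $\chi_j$ are grouped into one block $\chi_s$ per sensor, and $s(j)$ denotes the block containing $j$. Each row $r$ of $K$ has a price $p_r$. We set $W_s=-\infty$ outside its domain.

*Form I*, from [1]. Sensor $s$ keeps a copy $y_{ss'}\ge0$ of each rate that it relays, and consistency is written as $y=Hx$. Its block is $(x_s,\{y_{ss'}\})$. Its objective $W_s=\hat U_s$ is $\gamma U_s-g(z_s)$, with $z_s$ computed from the copies. The matrix is

$$K=\begin{pmatrix}A&0\\-H&I\end{pmatrix}.$$

The function $g_r$ is the indicator of $(-\infty,c_l]$ for a link row, and the indicator of $\{0\}$ for a consistency row.

*Form II.* The block is $x_s$ alone, $W_s=\gamma U_s$, and $K=\binom AE$. Link rows are as before, and energy rows have $g_r=g$.

### 3.3. Delay model

Time is slotted. If $K_{rj}\ne0$, variable $j$ reaches row $r$ after $\tau^f_{rj}$ slots, and the price returns after $\tau^b_{rj}$ slots. These delays are constant nonnegative integers. As in [10–14], their sum is a round-trip time that does not depend on $r$:

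$$\tau^f_{rj}+\tau^b_{rj}=\tau_j\le D_{s(j)}. \tag{4}$$

This describes packets that collect prices along the route and return them in acknowledgements. A local copy $y_{ss'}$ may have $\tau_j=0$. Only the integer upper bounds $D_s$ need to be known. We put $\bar D=\max_sD_s$.

## 4. Distributed algorithm

Let $\phi_s(q)$ be the maximizer of $W_s(\chi_s)-q^T\chi_s$. Let $g_r^*$ be the convex conjugate of $g_r$, and let $\operatorname{prox}_h(w)$ be the minimizer of $h(p)+\frac12(p-w)^2$. Row $r$ has stepsize $\delta_r>0$. Prices at times $t\le0$ and variables at times $t<0$ are arbitrary.

### 4.1. The delayed price algorithm

**Sensor $s$, in slot $t\ge0$,** adds up the prices that have reached it and responds to them:

$$q_j(t)=\sum_rK_{rj}\,p_r(t-\tau^b_{rj}),\qquad \chi_s(t)=\phi_s(q_s(t)). \tag{5}$$

**The owner of row $r$, in slot $t\ge0$,** measures the load and updates the price:

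$$v_r(t)=\sum_jK_{rj}\,\chi_j(t-\tau^f_{rj}),\qquad p_r(t+1)=\operatorname{prox}_{\delta_rg_r^*}\big(p_r(t)+\delta_rv_r(t)\big). \tag{6}$$

We add three remarks.

- For a link, (6) is $\lambda_l\leftarrow[\lambda_l+\delta_l(v_l-c_l)]^+$. For a consistency row it is $\mu_{ss'}\leftarrow\mu_{ss'}-\delta_{ss'}(x_{s'}-y_{ss'})$, with delayed arguments. Thus Form I without delay and with a common stepsize is the iteration analyzed in [1].
- In Form II each sensor keeps one energy price, updated by the usual proximal step. For $\beta>2$ and $\gamma<1$, the new price is the nonnegative root $\mu$ of
$$\mu+\delta_s\Big(\frac{\mu}{(1-\gamma)\omega}\Big)^{1/(\beta-2)}=[\mu_s(t)+\delta_sv_s(t)]^+ .$$
- The function $\hat U_s$ depends on the copies only through one linear form. If $s$ relays two flows, $\hat U_s$ is therefore constant along a segment and is not strictly concave. This already happens in the six-sensor example of [1]. Form II has no such restriction.

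## 5. Convergence performance under delay

We use the following assumptions.

- **B1.** Each $W_s$ is proper and upper semicontinuous, and $W_s+|\cdot|^2/(2\alpha_s)$ is concave for some $\alpha_s>0$. Each $g_r$ is proper, closed and convex.
- **B2.** There is a primal-dual optimal pair $(\chi^*,p^*)$. That is, $\chi^*=\phi(K^Tp^*)$ and $(K\chi^*)_r\in\partial g_r^*(p_r^*)$ for all $r$.
- **B3** (needed only for the geometric rate). The domain of each $W_s$ and each $g_r$ is a product of closed intervals, on which the function has a locally Lipschitz gradient.

Let $\Delta=\operatorname{diag}(\delta_r)$ and $w_j=\alpha_{s(j)}/\sigma_{D_{s(j)}}$. Let $\bar K$ be the matrix with entries $|K_{rj}|$. Our stepsize condition is

$$\kappa:=\lambda_{\max}\big(\Delta^{1/2}\bar K\operatorname{diag}(w_j)\bar K^T\Delta^{1/2}\big)<1. \tag{7}$$

If column $j$ of $K$ has $n_j$ nonzero entries, then $(\sum_r|K_{rj}|a_r)^2\le n_j\sum_rK_{rj}^2a_r^2$ for every vector $a$. Hence (7) follows from the local rule

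$$\delta_r\sum_jK_{rj}^2\,n_j\,w_j<1\qquad\text{for every }r. \tag{8}$$

### 5.1. Multipliers

Let $Z(\xi)=\sum_{m\in\mathbb Z}Z[m]e^{-im\xi}$ have real, absolutely summable coefficients. It acts on sequences by $(Za)(t)=\sum_mZ[m]a(t-m)$. We call $Z$ *admissible* if $Z(0)=0$ and $Z[m]\le0$ for all $m\ne0$. The first lemma is classical [20,21].

**Lemma 1.** *Let $Z$ be admissible and let $F$ be convex with $F\ge F(0)=0$. Let $a,b\in\ell^2$ satisfy $b(t)\in\partial F(a(t))$ for all $t$. Then $\langle Za,b\rangle\ge0$. If $F$ has an $\alpha$-Lipschitz gradient on the whole space, then also $\langle Z(a-b/\alpha),b\rangle\ge0$.*

**Proof.** Since $Z=\sum_{m\ne0}|Z[m]|(1-e^{-im\xi})$, it suffices to take $Z=1-e^{-im\xi}$. The sequence $F(a(t))$ is summable, because $0\le F(a(t))\le a(t)^Tb(t)$. Summing

$$b(t)^T\big(a(t)-a(t-m)\big)\ge F(a(t))-F(a(t-m))$$

over $t$ proves the first claim. In the smooth case the right side may be increased by $|b(t)-b(t-m)|^2/(2\alpha)$ [25, Theorem 2.1.5]. These extra terms sum to $\langle Zb,b\rangle/\alpha$. □

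For $|\xi|\le\pi$ put $u=\xi/2$. The multiplier that we use for all prices is

$$M(\xi)=\frac{|\xi|}2(1+e^{-i\xi})+\frac\pi2(1-e^{-i\xi})=e^{-iu}\big(|\xi|\cos u+i\pi\sin u\big).$$

The Fourier coefficients of $|\xi|$ are $\pi/2$ at $m=0$, $-2/(\pi m^2)$ at odd $m$, and zero otherwise. Hence $M[1]=-\pi/4-1/\pi$ and $M[m]\le0$ for $m\ne0,1$, so $M$ is admissible. Direct computation and the bound $|\xi|\cos u\le2|\sin u|$ give

$$\operatorname{Re}\big[\overline M\,(1-e^{-i\xi})\big]=\frac\pi2|1-e^{-i\xi}|^2,\qquad |M|\le2|1-e^{-i\xi}|. \tag{9}$$

The next lemma matches $M$ with a second multiplier for each delay.

**Lemma 2.** *For every integer $D\ge0$ there is an admissible $Z_D$ such that, for all integers $0\le\tau\le D$ and all $\xi$,*

$$\big|M(\xi)e^{i(\tau+1)\xi}-Z_D(\xi)\big|^2\le\frac{2\pi}{\sigma_D}\,|1-e^{-i\xi}|^2\operatorname{Re}Z_D(\xi). \tag{10}$$

**Proof.** By conjugate symmetry it suffices to consider $0<\xi\le\pi$. For $D=0$ take $Z_0=M$. Then (10) reads $|M|^2\le\pi\operatorname{Re}M$, that is,

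$$\xi^2\cos^2u+\pi^2\sin^2u\le\pi\xi\cos^2u+\pi^2\sin^2u,$$

which holds.

Now let $D\ge1$ and $\xi_0=\pi/(2D+1)\le\pi/3$. On $[0,\pi]$ define

$$G(\xi)=\Big[\min\Big\{\xi,\frac{\xi_0-\xi}{24}\Big\}\Big]^+,\qquad Z_D(\xi)=\pi\sin u+i\xi\cos u+\Big(\frac\pi2-1\Big)(i-1)G(\xi),$$

and put $Z_D(-\xi)=\overline{Z_D(\xi)}$. This function vanishes at $0$ and is continuous and piecewise smooth on the circle. Its coefficients

$$Z_D[m]=\frac1\pi\operatorname{Re}\int_0^\pi Z_D(\xi)e^{im\xi}\,d\xi$$

are therefore absolutely summable.

*Admissibility.* For $m\ne0$, the first two terms of $Z_D$ contribute

$$-\frac2{4m^2-1}+\frac{16(-1)^mm}{\pi(4m^2-1)^2}\le-\Lambda_m,\qquad \Lambda_m:=\frac2{4m^2-1}\Big(1-\frac{8|m|}{\pi(4m^2-1)}\Big).$$

The last bracket increases with $|m|$. It exceeds $0.15$, $0.66$, $0.92$ and $0.929$ at $|m|=1,2,8$ and $9$, respectively. Hence $\Lambda_m>0.006$ for $|m|\le8$, and $\Lambda_m>0.464/m^2$ for $|m|\ge9$.

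Since $\int G=\xi_0^2/50$, the third term contributes at most

$$\frac{\sqrt2\,(\pi/2-1)}{\pi}\cdot\frac{\pi^2}{450}<0.0057 .$$

Two integrations by parts also give

$$\int_0^\pi G(\xi)e^{im\xi}\,d\xi=-\frac1{m^2}\Big(1-\frac{25}{24}e^{im\xi_0/25}+\frac1{24}e^{im\xi_0}\Big).$$

So the same contribution is at most

$$\frac{\pi/2-1}{\pi m^2}\Big(1+\frac{13\sqrt2}{12}\Big)<\frac{0.461}{m^2}.$$

Using the first bound for $|m|\le8$ and the second for $|m|\ge9$, we get $Z_D[m]<0$ for all $m\ne0$.

*Reduction of (10).* Put $u_0=\xi_0/2$, $b_0=1-2/\pi$, and

$$\theta=(2D+1)u,\qquad \theta'=(2\tau+1)u\le\theta,\qquad \rho=\frac{\sin u}{\sin u_0},$$

$$k=\frac2\pi u\cot u\in\Big[0,\frac2\pi\Big],\qquad \eta=b_0\,\frac u{\sin u}\,\frac{G(\xi)}\xi,\qquad \zeta=1-k-\eta .$$

Then

$$\frac{Me^{i(\tau+1)\xi}}{\pi\sin u}=(k+i)e^{i\theta'},\qquad \frac{Z_D}{\pi\sin u}=k+\zeta+i(1-\zeta).$$

Expanding the square shows that (10) is equivalent to

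$$Q(\theta'):=\zeta^2+(1+k)\zeta\sin\theta'+\big(1+k^2-(1-k)\zeta\big)(1-\cos\theta')\le2\rho(k+\zeta). \tag{11}$$

We need three elementary facts.

First, $0\le\zeta\le1-k$. The upper bound is clear. For the lower bound, $G\le\xi$ gives

$$k+\eta\le\frac u{\sin u}\Big(1-\frac2\pi(1-\cos u)\Big)\le1,$$

because $\frac2\pi(1-\cos u)\ge u^2/6\ge1-\frac{\sin u}u$ on $(0,\pi/2]$. It follows that $Q$ is nondecreasing in $\theta'\in[0,\pi/2]$.

Second, the Laurent series of $1/\sin u$ has nonnegative coefficients, so $a\mapsto1/\sin(1/a)$ is convex for $a\ge2/\pi$. Evaluate its tangent at $1/u$ at the point $1/u_0$, and multiply by $\sin u$. This gives

$$\rho\ge1+k(\theta-\pi/2). \tag{12}$$

Third,

$$2\theta/\pi\le\rho\le\sin\theta\qquad\text{if }\theta\le\pi/2. \tag{13}$$

The lower bound follows from concavity of the sine. The upper bound holds because $u\cot u$ decreases, so that $\sin u/\sin((2D+1)u)$ increases on $(0,u_0]$.

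*Case 1: $\theta\ge\pi/2$.* Here $\eta=0$ and $k+\zeta=1$. By (12),

$$Q(\theta')=1+k^2+(1-k^2)\sin\theta'-2k\cos\theta'\le2+2k(\theta-\pi/2)\le2\rho .$$

In the other two cases $\theta<\pi/2$. By monotonicity of $Q$ it then suffices to show that $\Phi:=Q(\theta)-2\rho(k+\zeta)\le0$.

*Case 2: $3/8\le\theta<\pi/2$.* Substituting $\zeta=1-k-\eta$ gives $\Phi=\Phi_0-\eta(\Phi_1-\eta)$, where

$$\Phi_0=1+k^2+(1-k^2)\sin\theta-2k\cos\theta-2\rho,$$

$$\Phi_1=(1-k)(1+\cos\theta)+(1+k)\sin\theta-2\rho .$$

Let $a=\pi/2-\theta<1.2$. Taylor's formula gives $1-\cos a\ge0.44a^2$ and $a-\sin a\le0.2a^2$. By (12) and $k\le0.637$,

$$\Phi_0\le2k(a-\sin a)-(1-k^2)(1-\cos a)\le(0.255-0.261)a^2<0 .$$

By (13), $\Phi_1\ge(1-k)(1+\cos\theta-\sin\theta)\ge b_0\sin a\ge2b_0a/\pi$. On the other hand,

$$0\le\eta\le b_0\cdot\frac\pi2\cdot\frac a{24\theta}\le\frac{\pi b_0a}{18}\le\Phi_1 .$$

Hence $\Phi\le0$.

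*Case 3: $\theta<3/8$.* Here $u\le\theta/3<1/8$. Since $u\cot u\ge1-u^2/2$, we have $2/\pi-k\le u^2/\pi$. Thus $0.63\le k\le0.64$ and $\zeta\le0.37$. The inequality $a(1-a)^2\le4/27$ on $[0,1]$ gives

$$1-\frac{G(\xi)}\xi=\frac{25}{24}\Big[1-\frac\pi{50\theta}\Big]^+\le\frac{25}{24}\sqrt{\frac{200\,\theta}{27\pi}} .$$

Therefore

$$\zeta\le b_0\Big(1-\frac{G(\xi)}\xi\Big)+\frac{u^2}\pi\le(0.5813+0.0082)\sqrt\theta,$$

so $\zeta^2\le0.35\,\theta$. Using $\rho\ge2\theta/\pi$, we conclude that

$$\Phi\le\zeta^2+\Big(1+k-\frac4\pi\Big)\zeta\theta+\frac{1+k^2}2\theta^2-\frac{4k}\pi\theta\le(0.35+0.14+0.27-0.80)\,\theta<0 .\qquad\square$$

### 5.2. A bound on the price increments

Under B1, the function $f_s(q)=\max\{W_s(\chi_s)-q^T\chi_s\}$ is convex and has the $\alpha_s$-Lipschitz gradient $-\phi_s$. Fix an optimal pair, and put $q^*=K^Tp^*$ and $v^*=K\chi^*$. From now on $p$, $q$ and $v$ denote *deviations* from these values. Define

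$$F_s(q)=f_s(q_s^*+q)-f_s(q_s^*)+q^T\chi_s^*,\qquad h_r(p)=g_r^*(p_r^*+p)-g_r^*(p_r^*)-v_r^*p .$$

These functions are convex and nonnegative, and they vanish at $0$. With $F=\sum_sF_s$, the excess of the dual objective over its minimum is

$$J(p)=F(K^Tp)+\sum_rh_r(p_r).$$

A price sequence $p$ determines the sequences

$$q_j(t)=\sum_rK_{rj}p_r(t-\tau^b_{rj}),\qquad \psi(t)=\nabla F(q(t)),\qquad v_r(t)=-\sum_jK_{rj}\psi_j(t-\tau^f_{rj}). \tag{14}$$

Along the algorithm, $\psi(t)=\chi^*-\chi(t)$. Put $N=2\bar D$, so that $v(t)$ depends only on $p(t-N),\dots,p(t)$. Since $\nabla F$ is Lipschitz,

$$\big|v(t-1)+K\nabla F(K^Tp(t))\big|\le C\nu(t),\qquad \nu(t):=\sum_{m=0}^{2N}|\dot p(t-m)| . \tag{15}$$

In this subsection, constants $C$ depend only on $K$, the $\alpha_s$, the stepsizes and the delays.

Consider the system

$$\dot p_r(t)/\delta_r+b_r(t)=\vartheta\,v_r(t-1)+d_r(t),\qquad b_r(t)\in\partial h_r(p_r(t))+\epsilon p_r(t), \tag{16}$$

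with an input $d$ and parameters $\vartheta\in[0,1]$ and $\epsilon\ge0$. For large $t$, the algorithm satisfies (16) with $\vartheta=1$, $\epsilon=0$ and $d=0$.

**Lemma 3.** *Assume B1, B2, (4) and (7). If $p,d\in\ell^2$ satisfy (14) and (16) for all $t\in\mathbb Z$, then*

$$\|\Delta^{-1/2}\dot p\|\le\frac4{\pi(1-\kappa)}\,\|\Delta^{1/2}d\| . \tag{17}$$

**Proof.** The sequences $q,\psi,v,b$ are also in $\ell^2$. Take the inner product of (16) with $Mp_r$ and sum over $r$. Lemma 1, applied to $h_r+\epsilon(\cdot)^2/2$, gives $\langle Mp_r,b_r\rangle\ge0$. By (9) and Parseval's identity,

$$\frac\pi2\|\Delta^{-1/2}\dot p\|^2\le\vartheta\,\langle Mp,v(\cdot-1)\rangle+2\|\Delta^{-1/2}\dot p\|\,\|\Delta^{1/2}d\| . \tag{18}$$

By (4),

$$\sum_rK_{rj}(Mp_r)(t+1+\tau^f_{rj})=(Mq_j)(t+1+\tau_j).$$

Hence $\langle Mp,v(\cdot-1)\rangle=-\sum_j\langle M_jq_j,\psi_j\rangle$, where $M_j=Me^{i(\tau_j+1)\xi}$.

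Fix a block $s$ and let $Z=Z_{D_s}$. The second part of Lemma 1 gives

$$-\sum_{j:\,s(j)=s}\langle M_jq_j,\psi_j\rangle\le\sum_{j:\,s(j)=s}\Big(\langle(Z-M_j)q_j,\psi_j\rangle-\frac1{\alpha_s}\langle Z\psi_j,\psi_j\rangle\Big).$$

In the frequency domain, the integrand of the $j$th term on the right is at most

$$|Z-M_j|\,|\hat q_j|\,|\hat\psi_j|-\frac{\operatorname{Re}Z}{\alpha_s}|\hat\psi_j|^2\le\frac\pi2w_j\,|1-e^{-i\xi}|^2|\hat q_j|^2,$$

by (10) and the arithmetic-geometric mean inequality. Also $\|\dot q_j\|\le\sum_r|K_{rj}|\,\|\dot p_r\|$. Therefore

$$\langle Mp,v(\cdot-1)\rangle\le\frac\pi2\sum_jw_j\|\dot q_j\|^2\le\frac\pi2\kappa\,\|\Delta^{-1/2}\dot p\|^2 .$$

Inserting this in (18) proves (17). □

Lemma 3 presupposes that $p\in\ell^2$. We now remove this hypothesis.

**Lemma 4.** *Assume B1, B2, (4) and (7). Let $d\in\ell^2$ vanish before some time $t_0$. Let $p$ be the solution of (14) and (16), with $\vartheta=1$ and $\epsilon=0$, that vanishes before $t_0$. Then (17) holds.*

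**Proof.** For any $\vartheta$ and $\epsilon$, (16) is the recursion

$$p_r(t)=P_r^\epsilon\big(p_r(t-1)+\delta_r\vartheta v_r(t-1)+\delta_rd_r(t)\big),$$

where $P_r^\epsilon$ is the proximal map of $\delta_r(h_r+\epsilon(\cdot)^2/2)$. This map fixes $0$ and is $(1+\delta_r\epsilon)^{-1}$-Lipschitz.

Fix $\epsilon>0$. Call $\vartheta$ *good* if every input $d$ as in the statement produces a solution in $\ell^2$. The value $0$ is good, because each $P_r^\epsilon$ is a strict contraction.

Suppose that $\vartheta$ is good. Take the inner product of (16) with $p$. Using (15) and $p^TK\nabla F(K^Tp)\ge0$, we get

$$\epsilon\|p\|^2\le\langle p,b\rangle\le C\|p\|\,(\|\dot p\|+\|d\|).$$

By Lemma 3, $\|p\|\le\Gamma\|d\|$, where $\Gamma=C/\epsilon$ does not depend on $\vartheta$.

Now let $p$ be the solution for another value $\vartheta'\in[0,1]$. Up to any time $t_1$, it agrees with the $\vartheta$-solution whose input is $d+(\vartheta'-\vartheta)v(\cdot-1)$, cut off after $t_1$. Writing $\|\cdot\|_{t_1}$ for the norm over $t\le t_1$, we obtain

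$$\|p\|_{t_1}\le\Gamma\|d\|+C\Gamma|\vartheta'-\vartheta|\,\|p\|_{t_1}.$$

So $\vartheta'$ is good whenever $|\vartheta'-\vartheta|\le1/(2C\Gamma)$. After finitely many such steps, $\vartheta=1$ is good. Thus (17) holds for $\vartheta=1$ and every $\epsilon>0$.

Finally, $P_r^\epsilon(a)=P_r^0(a-\delta_r\epsilon P_r^\epsilon(a))$, so $|P_r^\epsilon(a)-P_r^0(a)|\le\delta_r\epsilon|a|$. By induction on $t$, the solutions converge pointwise as $\epsilon\to0$ to the solution for $\epsilon=0$. The constant in (17) does not depend on $\epsilon$, so Fatou's lemma completes the proof. □

### 5.3. The convergence theorem

**Theorem 1.** *Assume B1 and B2. Let the delays be constant and satisfy (4), and let the stepsizes satisfy (7), for example through (8). Then, from any initial data, the sequence generated by (5)–(6) converges to a primal-dual optimal pair, and*

$$\sum_{t\ge0}|\chi(t)-\chi^*|^2<\infty .$$

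*If B3 also holds, the variables and the prices converge geometrically.*

**Proof.** *Step 1: the increments are square-summable.* Take a large $t_1$. Replace $p(t)$ and $b(t)$ by $0$ for $t<t_1-N$, and recompute $v$ from (14). The new sequences satisfy (16), with $\vartheta=1$ and $\epsilon=0$, for an input $d$ supported on $[t_1-N,t_1]$. This input accounts only for the deleted values of $p$ at times $t_1-2N-1,\dots,t_1-N-1$, and it is bounded by a constant times their size. Lemma 4 gives

$$\sum_{t>t_1}|\dot p(t)|^2\le C\max_{0\le m\le2N+1}|p(t_1-m)|^2 . \tag{19}$$

This $C$ depends neither on $t_1$ nor on the optimal pair chosen as origin. In particular, $\sum_t\nu(t)^2<\infty$ and $|p(t)|=O(\sqrt t)$. In the remaining steps, constants may depend on the instance and the trajectory.

*Step 2: the variables converge.* The vector $b(t)+K\nabla F(K^Tp(t))$ is a subgradient of $J$ at $p(t)$. By (15) and (16), its norm is at most $C\nu(t)$. Let $P^*$ be the set of minimizers of $J$, which contains $0$. Convexity gives

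$$J(p(t))\le J(p(t-1))+C\nu(t)^2,\qquad J(p(t))\le C\nu(t)\operatorname{dist}(p(t),P^*). \tag{20}$$

By the first inequality, $J(p(t))$ converges. By the second, it is $O(\nu(t)\sqrt t)$. Square-summability forces $\liminf\nu(t)\sqrt t=0$, so $J(p(t))\to0$.

Since $F_s\ge|\nabla F_s|^2/(2\alpha_s)$ and $q(t)-K^Tp(t)\to0$, it follows that $\psi(t)\to0$. That is, $\chi(t)\to\chi^*$.

*Step 3: the prices converge.* Let $V(t)=\frac12|\Delta^{-1/2}p(t)|^2$. Since $p(t)^Tb(t)\ge0$, equation (16) gives

$$V(t)-V(t-1)\le p(t)^Tv(t-1).$$

Sum over $t_1<t\le t_2$ and shift indices as in Lemma 3. The right side becomes

$$-\sum_{t_1<t\le t_2}\sum_j\psi_j(t)\,q_j(t+1+\tau_j),$$

plus a bounded number of terms $\pm K_{rj}p_r(t')\psi_j(t'')$ whose times lie within $\bar D+1$ of $t_1$ or of $t_2$. Because $\psi_s^Tq_s\ge|\psi_s|^2/\alpha_s$, the contribution of block $s$ at time $t$ to the displayed sum is at most

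$$-\frac{|\psi_s(t)|^2}{2\alpha_s}+\frac{\alpha_s}2\sum_{j:\,s(j)=s}|q_j(t+1+\tau_j)-q_j(t)|^2 .$$

The last term is summable in $t$ by Step 1. As $\psi(t)\to0$ and $\dot p(t)\to0$, we obtain

$$V(t_2)+\sum_{t_1<t\le t_2}\sum_s\frac{|\psi_s(t)|^2}{2\alpha_s}\le V(t_1)+\varepsilon(t_1)\big(1+|p(t_1)|+|p(t_2)|\big) \tag{21}$$

for all $t_2>t_1$, where $\varepsilon(t_1)\to0$ as $t_1\to\infty$.

With $t_1$ fixed, (21) shows that $p$ is bounded and that $\sum_t|\psi(t)|^2<\infty$. So $p$ has a limit point, which minimizes $J$ by lower semicontinuity. Choose this optimal price vector as the origin, and let $t_1$ run through a subsequence along which $p(t_1)\to0$. Then (21) gives $p(t)\to0$.

*Step 4: the rate under B3.* Let $\varphi$ be one of the functions $-W_s$ or $g_r$, and let $a^*$ be its optimal argument. The set $\partial\varphi(a^*)$ is a product of closed intervals.

Suppose that one coordinate of a vector $y$ lies at distance $e>0$ from its interval. Then $a^*$ can be moved along this coordinate, in the direction of the discrepancy, by any length $\ell$ up to a fixed $\ell_0>0$. The move increases $y^Ta-\varphi(a)$ by at least $e\ell-C\ell^2$. Optimizing over $\ell$ shows that, for $y$ in a bounded set,

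$$\operatorname{dist}(y,\partial\varphi(a^*))^2\le C\big(\varphi^*(y)+\varphi(a^*)-y^Ta^*\big).$$

The brackets on the right are exactly the terms $F_s$ and $h_r$ of $J$, with $y$ an affine function of $p$. Hence $P^*$ is the polyhedron defined by the conditions $y\in\partial\varphi(a^*)$.

By Hoffman's theorem [26], the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. So $\operatorname{dist}(p(t),P^*)^2\le CJ(p(t))$. Together with (20), this gives $\operatorname{dist}(p(t),P^*)\le C\nu(t)$.

Now apply (19) with the point of $P^*$ nearest to $p(t_1)$ as origin. With $R(t)=\sum_{t'>t}|\dot p(t')|^2$, we get, for all large $t_1$,

$$R(t_1)\le C\nu(t_1)^2\le C'\big(R(t_1-2N-1)-R(t_1)\big).$$

Thus $R$ decays geometrically. So do the increments, the distance of the prices from their limit and, by (14), $\psi$. □

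We now return to problem (2). If $A\underline m<c$, then in both forms a feasible point lies in the interior of the domain of the objective. The constraints are affine and the optimum is attained, so Lagrange multipliers exist [27, Theorem 28.2] and B2 holds. Theorem 1 and rule (8) give two corollaries.

**Corollary 1 (DAULT).** *Let $A\underline m<c$, and let the delays be constant and satisfy (4). Suppose that each $\hat U_s$ is twice continuously differentiable, with $-\nabla^2\hat U_s\succeq I/\alpha_s$ on the set over which sensor $s$ maximizes. Let $n_s$ be the number of links plus relays on the route of $s$. Then DAULT converges geometrically to an optimal pair from any initial data, provided that*

$$\delta_l\sum_{s\in S(l)}\frac{n_s\alpha_s}{\sigma_{D_s}}<1,\qquad \delta_{ss'}\Big(\frac{n_{s'}\alpha_{s'}}{\sigma_{D_{s'}}}+\frac{\alpha_s}{\sigma_{D_s}}\Big)<1$$

*for all links and all consistency prices. In particular, any common stepsize $0<\delta<\sigma_{\bar D}/(\bar\alpha\bar L\hat S)$ suffices.*

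**Corollary 2 (energy prices).** *Let $A\underline m<c$ and $\beta\ge2$, and let the delays be constant and satisfy (4). Suppose that each $\gamma U_s$ is continuous and $(1/\alpha_s)$-strongly concave on $[\underline m_s,\bar m_s]$. Then the algorithm in Form II converges to an optimal pair from any initial data, provided that*

$$\delta_l\sum_{s\in S(l)}\frac{2|L(s)|\,\alpha_s}{\sigma_{D_s}}<1,\qquad \delta_s\sum_{s'}E_{ss'}^2\,\frac{2|L(s')|\,\alpha_{s'}}{\sigma_{D_{s'}}}<1$$

*for all links and all sensors. A sensor may relay any number of flows. If each $U_s$ has a Lipschitz derivative and $\beta\ge3$, the convergence is geometric.*

The conditions of Corollary 2 involve neither $\omega$ nor $\beta$.

## 6. Sharpness and numerical values

When $\gamma=1$ the energy prices vanish, and Form II reduces to $K=A$.

**Proposition 1.** *Let $K=A$ be any routing matrix without zero rows, and fix positive numbers $\alpha_s$ and $\delta_l$. Let all forward delays be $0$, and let all backward delays and all $D_s$ equal $D$. If $\kappa\ge1$, there are quadratic utilities and capacities, satisfying B1–B3 and $A\underline m<c$, for which (5)–(6) has a periodic orbit with nonconstant rates.*

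**Proof.** Take rate intervals $[1,3]$, and put $x_s^*=2$, $p_l^*=1$ and $c=Ax^*$. Let

$$U_s(x)=(A^Tp^*)_s\,x-\frac{\kappa}{2\alpha_s}(x-2)^2 .$$

Since $\kappa\ge1$, B1 holds, and the other assumptions are clear. Near the optimum no rate limit or projection is active, so the price deviations obey

$$p(t+1)=p(t)-\kappa^{-1}\Delta A\operatorname{diag}(\alpha_s)A^T\,p(t-D).$$

By the definition of $\kappa$, the matrix multiplying $p(t-D)$ has a real eigenvector $a$ with eigenvalue $\sigma_D$, and $A^Ta\ne0$. For $\xi_0=\pi/(2D+1)$,

$$e^{i\xi_0}-1+\sigma_De^{-iD\xi_0}=\sigma_De^{i\xi_0/2}\big(i+e^{-i\pi/2}\big)=0 .$$

Hence $p(t)=\epsilon a\cos(\xi_0t)$ is an orbit for small $\epsilon>0$, and its rates are not constant. □

Thus $\sigma_D$ cannot be replaced by a larger number for any $D$, and the inequality in (7) must be strict. The table compares $\sigma_D$ with the constant given by the descent argument. Their ratio tends to $\pi/2$.

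| $D$ | 0 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\sigma_D$ | 2 | 1 | 0.618 | 0.285 | 0.149 |
| $2/(2D+1)$ | 2 | 0.667 | 0.400 | 0.182 | 0.095 |

Charging each flow only for its own delay can gain much more than this factor. Suppose that a single priced link carries $n$ flows without delay and one flow with round-trip time $D$, all with $\alpha_s=1$. Then $\kappa=\delta(n/2+1/\sigma_D)$, so every $\delta<2/(n+2D+1)$ is safe. A rule based on the largest delay allows only $\delta=O(1/(nD))$.

## 7. Conclusions

For strongly concave utilities and constant delays, the stepsize constant of the linearized theory also guarantees global convergence of utility-lifetime flow control in any single-path network. The result extends bound (1) to delayed feedback and gives convergence of the whole sequence. With energy prices, it also covers sensors that relay many flows.

Three questions remain. We have not treated time-varying delays. For unequal round-trip times we prove only that (7) is sufficient. Finally, our geometric rate depends on the instance through Hoffman's constant, and we give no uniform bound on it.
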